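\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbf{R}}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\PC{\mathcal{P}}
\def\LC{\mathcal{L}}
\def\AC{\mathcal{A}}
\def\GC{\mathcal{G}}
\def\al{\alpha}
\def\be{\beta}
\def\ga{\gamma}
\def\de{\delta}
\def\ep{\epsilon}
\def\ka{\varkappa}
\def\la{\lambda}
\def\si{\sigma}
\def\te{\theta}
\def\om{\omega}
\def\Ga{\Gamma}
\def\De{\Delta}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dv}{div}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Fractional forward-backward systems on Riemannian manifolds: ageing, fictitious play and uniqueness without monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a fractional mean-field game on a compact Riemannian manifold. The players control a bounded drift and earn running rewards only while they move. They are trapped according to independent stable clocks, which have run for a time $a$, the age, before the game starts. The coupling is Lipschitz in total variation and need not be monotone or small. We prove that every equilibrium satisfies an equation of fictitious play in logarithmic time, up to an error that decays as a power of time, uniformly in the horizon $T$. For sufficiently smooth Hamiltonians this yields uniqueness in old populations. For every $q$ below an explicit exponent greater than $1$, the equilibrium is unique when $a$ is large and $T\le a^q$. An example shows that the exponent is optimal. In potential games with nondegenerate stationary equilibria, for each initial state in an open dense set, the equilibrium is unique for all horizons once $a$ is large enough.
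\end{abstract}

{\bf Mathematics Subject Classification (2020)}: 49N80, 35R11, 60K50, 45M05
\smallskip\par\noindent
{\bf Key words}: fractional mean-field games, forward-backward systems on manifolds, Caputo-Dzherbashyan derivative, mild solutions, ageing, fictitious play, potential games

\section{Introduction}

Kolokoltsov and Troeva \cite{KT} proved that fractional forward-backward systems on manifolds are well posed on short time intervals. The obstacle on long intervals is anticipation: different expectations about the future can each be self-fulfilling. The usual remedy is a monotonicity assumption. We show that, in the game of subdiffusive players, memory itself can remove this obstacle.

Let $M$ be a compact connected Riemannian manifold without boundary, $\De$ its Laplace-Beltrami operator and $\PC$ the set of probability measures on $M$. Each player has an independent copy of the stable subordinator $S$ of index $\be\in(0,1)$, with $\E e^{-zS_\te}=e^{-\te z^\be}$. Put
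\[
\si_t=\inf\{\te: S_\te>t\},\qquad \ell_t=S_{\si_t-}.
\]
Thus $\si_t$ is the operational time of the player, and $\ell_t$ is the last moment before $t$ at which the player was active. The clocks start at time $0$ and the game is played on $[a,T]$. We call $a\ge 0$ the {\it age} of the population.

The system to be studied is
\begin{equation}
\label{sys}
\left\{
\begin{aligned}
& D^\be_{T-*}f(t,x)=\De f(t,x)+H(x,\nabla f(t,x),\al(t)),\quad f(T)=Z(\al(T)),\\
& m(t)=\mathrm{Law}(X_{\si_t}),\quad \al(t)=Qm(t),\quad a<t\le T.
\end{aligned}
\right.
\end{equation}
Here $Q$ is a bounded linear map from measures to a Banach space of parameters, for instance the identity or a collection of moments, and
\[
D^\be_{T-*}f(t)=\frac{\be}{\Ga(1-\be)}\int_0^\infty \frac{f(t)-f(\min(t+z,T))}{z^{1+\be}}\,dz
\]
is the right Caputo-Dzherbashyan derivative. It tends to $-d/dt$ as $\be\to1$, which fixes the sign of $\De$. Given $S$, the process $X_\te$, $\te\ge\si_a$, is the diffusion with generator $\De+(b(S_\te,\cdot),\nabla)$, where
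\[
b(t,x)=H_p(x,\nabla f(t,x),\al(t)).
\]
Its law at $\te=\si_a$ is $Y(\xi)$, where $\xi=a/S_{\si_a}$ (and $\xi=0$ if $a=0$). The {\it initial state} $Y\in C([0,1],\PC)$ thus gives the distribution of the players as a function of their first wake-up time $S_{\si_a}$. A constant $Y$ makes the initial positions independent of the clocks.

\begin{remark}
The backward equation is the fractional HJB equation of \cite{KV,KT}. It corresponds to running rewards that accrue in operational time. The forward part is the actual law of the controlled process, as in \cite{CDM,TC}. In \cite{KT} the forward part is a Fokker-Planck equation with a Caputo derivative, which does not describe this law when the drift depends on time (see \cite{Hein}). Our results concern \eqref{sys} only.
\end{remark}

Let $\Pi(\al)$ be the invariant law of the diffusion that is optimal for the long-run average reward when $\al$ is frozen. By {\it fictitious play} we mean the equation
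\begin{equation}
\label{fp}
n(\tau)=\int_\tau^\infty k(s)Y(e^{-s})\,ds+\int_0^\tau k(s)\Pi(Qn(\tau-s))\,ds,\quad \tau\ge0,
\end{equation}
where $k$ is the probability density
\[
k(s)=\frac{\sin\pi\be}{\pi}(e^s-1)^{-\be},\qquad
\hat k(z)=\int_0^\infty e^{-zs}k(s)\,ds=\frac{\Ga(\be+z)}{\Ga(\be)\Ga(1+z)}.
\]
In \eqref{fp} the present state is an average of best responses to past states. Neither $T$ nor $Z$ appears.

We assume that $H$ is convex in $p$, that $H_p$ is bounded, and that the data are Lipschitz in $(p,\al)$. For uniqueness we also need Lipschitz derivatives of $H$ and $H_p$. These are conditions (A) and (B) of Section \ref{secsys}. The results are the following.

1. Solutions of \eqref{sys} exist. For $a>0$ each of them satisfies \eqref{fp} in the variable $\tau=\log(t/a)$ up to an error $Ct^{-\ka}$, for any positive $\ka<\min(\be,1-\be)$, uniformly in $a,T,Y$ (Theorems \ref{thex} and \ref{thfp}, which also cover $a=0$).

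2. Let $L$ be the Lipschitz constant of $Q\Pi$. If $L\hat k(\be)<1$, the solution is unique for large $a$ and all $T$. Otherwise let $L\hat k(\ga_L)=1$. Then for every
\begin{equation}
\label{qL}
q<q_L=\frac{\ga_L}{\ga_L-\be}\in(1,\infty]
\end{equation}
the solution is unique for large $a$ and $T\le a^q$ (Theorem \ref{thpoly}). For every $L>1/\hat k(\be)$ the exponent $q_L$ is optimal (Theorem \ref{thsharp}).

3. If fictitious play from $Y$ converges to a linearly stable point, then there is an age beyond which the solution is unique for {\it every} horizon (Theorem \ref{thall}). In a potential game with nondegenerate stationary equilibria this is the case for an open dense set of $Y\in C([0,1],\PC)$, however strong the interaction (Theorem \ref{thgen}).

These are long-time statements. The fraction of players who have not moved by time $T$ is $O((a/T)^\be)$, which tends to zero when $T=a^q$ with $q>1$. The exponent \eqref{qL} balances two effects. Fictitious play amplifies a perturbation by at most about $(T/a)^{\ga_L}$, and a player feels the distant future through traps of length comparable to $T$, which occur at a rate of order $T^{-\be}$.

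Sections \ref{secclock} and \ref{secdiff} collect estimates for the clock and for diffusions. Section \ref{secsys} gives the assumptions and proves existence. In Section \ref{secfp} we reduce \eqref{sys} to \eqref{fp}, and in Section \ref{secant} we estimate how the error depends on the solution. Sections \ref{secuniq} and \ref{secpot} contain the uniqueness theorems, and Section \ref{secsharp} the example.

Mean-field games of subdiffusive players were introduced in \cite{CDM} and put in variational form in \cite{TC}, where their long-time behaviour is proposed for study. There the coupling is paid in physical time, a case we do not cover, and uniqueness rests on the monotonicity condition of \cite{LL}. The recent well-posedness theorem of \cite{ZC} for arbitrary horizons also assumes monotonicity. For classical games, see \cite{CP} for mildly non-monotone couplings, \cite{BF,Cir} for multiple and oscillating solutions, and \cite{Hof} for convergence in discounted potential games. Myopic dynamics have been obtained by sending a discount rate to infinity \cite{BLL,BC}, or postulated as a model of behaviour or learning \cite{Mou,CH,BLRW}. In \eqref{sys} the players are fully rational and do not discount. Equations in logarithmic time driven by frozen invariant laws are familiar from self-interacting diffusions \cite{BLR}. The ageing of continuous time random walks is described in \cite{BaCh}.

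\section{Preliminaries on the stable subordinator}
\label{secclock}

Fix $0<\ka<\min(\be,1-\be)$. The letters $C,c$ denote positive constants that do not depend on $a$, $T$, $Y$ or the choice of a solution.

Let $G_\be(\te,\cdot)$ be the density of $S_\te$. We use the following standard facts (see \cite[Chapter III]{Ber} and \cite[Section 2]{KT}). First,
\[
\int_0^\infty G_\be(\te,s)\,d\te=\frac{s^{\be-1}}{\Ga(\be)},\qquad
G_\be(\te,s)\le Cs^{-1}\min(1,\te s^{-\be}).
\]
Second, $(\si_t,\ell_t)$ has the density $G_\be(\te,l)(t-l)^{-\be}/\Ga(1-\be)$ on $\te>0$, $0<l<t$. Hence $-\log(\ell_t/t)$ has the density $k$, and $\E\ell_t^\ga=\hat k(\ga)t^\ga$. Third, by Zolotarev's formula, $\E e^{z\si_t}=E_\be(zt^\be)$, where $E_\be$ is the Mittag-Leffler function, and the density of $\si_t$ is bounded by $Ct^{-\be}$.

For $s<t$ the events $\{\si_t>\si_s\}$, $\{\ell_t>s\}$ and $\{S_{\si_s}<t\}$ coincide almost surely. So for $a>0$ the variable $-\log\xi$ also has the density $k$, and
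\begin{equation}
\label{move}
\P(\si_s\ne\si_t)\le Cd(s,t),\qquad d(s,t)=\Big(1-\frac{\min(s,t)}{\max(s,t)}\Big)^{1-\be}.
\end{equation}
The function $d$ is a metric on $(0,\infty)$.

For $\la>0$ put
\[
h(\te)=\te^{-1/2}e^{-\la\te},\qquad K(z)=\int_0^\infty h(\te)G_\be(\te,z)\,d\te .
\]
Then $K$ is integrable and $K(z)\le Cz^{-1-\nu}$ for $0\le\nu\le\be$. Errors will be measured by
\[
\eta(s,l)=s^{-\ka}+(T-s)^{-\ka}+d(s,l),\qquad 0<s<T,\quad l>0.
\]

\begin{lemma}
\label{lemclock}
For any $\la>0$, $0\le a<t\le T$ and Borel $\phi\ge0$,
\begin{gather}
\label{cl1}
\int_s^TK(r-s)\eta(r,l)\,dr+(1+T-s)^{-\be}\le C\eta(s,l),\\
\label{cl2}
\E\int_0^{\si_t}h(\si_t-\te)\phi(S_\te)\,d\te\le C\,\E\phi(\ell_t),\\
\label{cl3}
\E\int_0^{\si_t}h(\si_t-\te)\eta(S_\te,\ell_t)\,d\te
+\E\big[e^{-\la(\si_t-\si_a)};\ell_t>a\big]\le Ct^{-\ka},
\end{gather}
with $C$ depending only on $\be,\ka,\la$.
\end{lemma}

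\begin{proof}
In \eqref{cl1} use $r^{-\ka}\le s^{-\ka}$, $d(r,l)\le d(s,r)+d(s,l)$ and
\[
\int_s^\infty(r-s)^{-1-\ka}d(s,r)\,dr=Cs^{-\ka}.
\]
For the term $(T-r)^{-\ka}$ split $[s,T]$ at its midpoint. Use the integrability of $K$ on the first half and $K(z)\le C/z$ on the second.

By the Markov property at time $\te$, the left side of \eqref{cl2} equals
\[
\frac1{\Ga(\be)}\int_0^t s^{\be-1}\phi(s)\,\E h(\si_{t-s})\,ds.
\]
Since $\E h(\si_z)\le Cz^{-\be}$, this proves \eqref{cl2}.

By \eqref{cl2}, the first two terms of $\eta$ contribute to \eqref{cl3} at most $C\E[\ell_t^{-\ka}+(t-\ell_t)^{-\ka}]\le Ct^{-\ka}$. By the Markov property and the joint density of $(\si,\ell)$, the third contributes
\begin{multline*}
C\iint_{0<s<l<t}s^{\be-1}K(l-s)\,d(s,l)\,(t-l)^{-\be}\,ds\,dl\\
\le C\iint_{0<s<l<t}s^{\be-1}(l-s)^{-\be-\ka}\,l^{\be-1}(t-l)^{-\be}\,ds\,dl\le Ct^{-\ka}.
\end{multline*}
Finally, $\E e^{-\la\si_z}\le Cz^{-\ka}$. By the strong Markov property at $\si_a$, the last term of \eqref{cl3} is at most $C\E[(t-S_{\si_a})^{-\ka};\ell_t>a]$. On this event $S_{\si_a}\le\ell_t$, so this is at most $C\E(t-\ell_t)^{-\ka}\le Ct^{-\ka}$.
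\end{proof}

\section{Preliminaries on diffusions with bounded drifts}
\label{secdiff}

Functions and vector fields carry the sup-norm, and $\osc\phi=\sup\phi-\inf\phi$. The space $B$ of signed measures on $M$ and its subset $\PC$ carry the total variation norm. We write $(\phi,\mu)=\int\phi\,d\mu$.

Let $u_\te(x)$ be a Borel vector field with $|u|\le\Lambda$. Let $P_{s,\te}$ be the transition operators of the diffusion generated by $\De+(u_\te,\nabla)$. They can be constructed by Girsanov's theorem, and they satisfy
\begin{equation}
\label{duh}
P_{s,\te}\phi=e^{(\te-s)\De}\phi+\int_s^\te e^{(\zeta-s)\De}(u_\zeta,\nabla P_{\zeta,\te}\phi)\,d\zeta .
\end{equation}
The next estimates are classical. We recall the argument because it matters that no regularity of $u$ is used.

\begin{lemma}
\label{lemdiff}
There are $C,\la>0$, depending only on $M$ and $\Lambda$, such that
\begin{gather*}
\osc P_{s,\te}\phi\le Ce^{-\la(\te-s)}\osc\phi,\qquad
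\|\nabla P_{s,\te}\phi\|\le Ch(\te-s)\osc\phi,\\
\|\nabla P_{s,\te}\phi\|\le Ce^{-\la(\te-s)}\|\nabla\phi\|.
\end{gather*}
\end{lemma}

\begin{proof}
For $\te-s\le1$ the gradient bounds hold for the heat semigroup \cite[Theorem 9.1]{KT}. They pass to $P$ by \eqref{duh} and the singular Gronwall lemma.

Let $0\le\phi\le1$. Then $P_{s+1/2,s+1}\phi$ is either at least $1/4$ or at most $3/4$ throughout a fixed small ball. From any starting point, the diffusion is in this ball after time $1/2$ with probability at least $c$. This follows from the positivity of the heat kernel, Girsanov's theorem and the Cauchy-Schwarz inequality. Hence $\osc P_{s,s+1}\phi\le1-c/4$. Iterating, and applying the short-time bound on the first unit interval, gives the three estimates.
\end{proof}

From now on $h$ and $K$ are defined with this $\la$. We record three consequences.

Let $y_\te$ be a bounded curve of measures of total mass zero that solves $\dot y=\De y-\dv(uy)-\dv j$ in the mild sense, where $j_\te$ are vector measures. Duhamel's formula $(\phi,y_\te)=(P_{s,\te}\phi,y_s)+\int_s^\te(\nabla P_{\zeta,\te}\phi,j_\zeta)\,d\zeta$ gives
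\begin{equation}
\label{fwd}
\|y_\te\|\le Ce^{-\la(\te-s)}\|y_s\|+C\int_s^\te h(\te-\zeta)\|j_\zeta\|\,d\zeta .
\end{equation}

If $u$ does not depend on time, there is a unique invariant law $\pi$. For time-independent $y$ and $j$, \eqref{fwd} becomes $\|y\|\le C\|j\|$. If $w\in C^1(M)$, $\phi$ is bounded and $\De w+(u,\nabla w)+\phi$ is a constant in the sense of distributions, then this constant is $(\phi,\pi)$, and
\begin{equation}
\label{stat}
\|\nabla w\|=\Big\|\int_0^\infty\nabla P_{0,\te}\phi\,d\te\Big\|\le C\osc\phi .
\end{equation}

Finally, by \eqref{duh}, for $\mu\in\PC$ and $\te-s\ge\ep$,
\begin{equation}
\label{comp}
\mathrm{dist}(\mu P_{s,\te},\PC e^{\ep\De})\le C\sqrt\ep ,
\end{equation}
and the set $\PC e^{\ep\De}$ is convex and compact in $B$.

A bounded measurable $w:(a,T]\to C^1(M)$ is a {\it mild solution} of $D^\be_{T-*}w=\De w+\phi$, $w(T)=\psi$, if
\begin{equation}
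\label{mild}
w(t)=\E\Big[e^{\si_{T-t}\De}\psi+\int_0^{\si_{T-t}}e^{\te\De}\phi(t+S_\te)\,d\te\Big].
\end{equation}
This is the mild form of \cite{KT}, with the Mittag-Leffler operators written as expectations.

\begin{lemma}
\label{lemback}
Let $u(t,x)$ and $\phi(t,x)$ be bounded Borel, $|u|\le\Lambda$, and $\psi\in C^1(M)$. The problem $D^\be_{T-*}w=\De w+(u,\nabla w)+\phi$, $w(T)=\psi$, has the unique mild solution
\begin{equation}
\label{rep}
w(t)=\E\Big[P_{0,\si_{T-t}}\psi+\int_0^{\si_{T-t}}P_{0,\te}\phi(t+S_\te)\,d\te\Big],
\end{equation}
where $P$ corresponds to the drift $\te\mapsto u(t+S_\te,\cdot)$. Moreover,
\begin{equation}
\label{bwd}
\|\nabla w(t)\|\le C\int_t^TK(r-t)\osc\phi(r)\,dr+C(1+T-t)^{-\be}\|\nabla\psi\|.
\end{equation}
\end{lemma}

\begin{proof}
Define $w$ by \eqref{rep}. Then \eqref{bwd} follows from Lemma \ref{lemdiff}. Fix $t$ and $S$, write $\si=\si_{T-t}$, and put $w_\zeta=P_{\zeta,\si}\psi+\int_\zeta^\si P_{\zeta,\te}\phi(t+S_\te)\,d\te$. By \eqref{duh},
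\[
w_0=e^{\si\De}\psi+\int_0^\si e^{\zeta\De}\big[(u(t+S_\zeta),\nabla w_\zeta)+\phi(t+S_\zeta)\big]\,d\zeta .
\]
On $\{\zeta<\si\}$, the conditional expectation of $w_\zeta$ given the clock up to time $\zeta$ is $w(t+S_\zeta)$. Taking expectations shows that $w$ is a mild solution.

The difference $\tilde w$ of two solutions satisfies
\[
\|\nabla\tilde w(t)\|\le C\int_t^T(r-t)^{\be/2-1}\|\nabla\tilde w(r)\|\,dr,
\]
because $\int_0^\infty\te^{-1/2}G_\be(\te,z)\,d\te=Cz^{\be/2-1}$. Hence $\nabla\tilde w=0$, and then $\tilde w=0$ by \eqref{mild}.
\end{proof}

\section{Fractional forward-backward systems on manifolds}
\label{secsys}

The following assumptions are in force in the rest of the paper.

Conditions (A):

(i) $Q$ is a linear map of norm at most $1$ from $B$ to a Banach space $B^{par}$. We denote by $U$ the open ball of radius $2$ about the origin in $B^{par}$.

(ii) $H:T^*M\times U\to\R$ is convex and differentiable in $p$. Both $H$ and $H_p$ are continuous, and they are $\Lambda$-Lipschitz in $(p,\al)$. Moreover, $|H(x,0,\al)|\le\Lambda$ and $|H_p|\le\Lambda$.

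(iii) $Z:U\to C^1(M)$ is bounded and Lipschitz.

The uniqueness theorems need one more assumption.

Condition (B): $H$ and $H_p$ are Fr\'echet differentiable in $(p,\al)$, and their derivatives are Lipschitz in $(p,\al)$, uniformly in $x$.

A {\it solution} of \eqref{sys} is a pair $(f,m)$ with $m\in C((a,T],\PC)$, in which $f$ is a mild solution of the first equation and
\begin{equation}
\label{law}
m(t)=\E\mu_{\si_t},\qquad \mu_\te=Y(\xi)P_{\si_a,\te}.
\end{equation}
Here $P$ corresponds to the drift $b(S_\te,\cdot)$, so that $\mu_\te$ is the law of $X_\te$ given the clock.

\begin{remark}
Let $J(x,u,\al)=\inf_p[H(x,p,\al)-(u,p)]$. For any Borel feedback $u$ with $|u|\le\Lambda$, the function $f$ solves the linear problem of Lemma \ref{lemback} with $\phi=H-(u,\nabla f)\ge J$, and equality holds for $u=b$. By \eqref{rep}, $b$ is an optimal feedback for the reward $\int J\,d\si_t+Z$. So the solutions of \eqref{sys} are Nash equilibria.
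\end{remark}

We first consider the problem with a frozen parameter.

\begin{lemma}
\label{lemerg}
For $\al\in U$ there is a unique $v_\al\in C^1(M)$ of mean zero such that $\De v_\al+H(x,\nabla v_\al,\al)$ is constant. Let $b_\al=H_p(x,\nabla v_\al,\al)$, and let $\Pi(\al)$ be the invariant law for the drift $b_\al$. Then $\nabla v_\al$, $b_\al$ and $\Pi(\al)$ are bounded and Lipschitz in $\al$, and $\Pi(U)$ is relatively compact. Under (B), $\Pi$ is of class $C^1$.
\end{lemma}

\begin{proof}
Let $\GC\phi$ be the mean-zero solution of $-\De w=\phi-\bar\phi$, where $\bar\phi$ is the mean of $\phi$. The operator $\GC:C(M)\to C^1(M)$ is compact. By \eqref{stat}, all solutions of $v=s\,\GC H(\cdot,\nabla v,\al)$, $0\le s\le1$, satisfy $\|\nabla v\|\le C$. Schaefer's theorem gives existence. Applying \eqref{stat} to differences gives uniqueness and the Lipschitz bounds for $\nabla v_\al$ and $b_\al$. The stationary form of \eqref{fwd} gives
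\begin{equation}
\label{pilip}
\|\Pi(\al)-\Pi(\al')\|\le C\,(|b_\al-b_{\al'}|,\Pi(\al')),
\end{equation}
and \eqref{comp} gives compactness.

The operator $w\mapsto w-\GC(b_\al,\nabla w)$ on $C^1(M)$ is injective by \eqref{stat}, hence invertible. Under (B) the implicit function theorem shows that $v_\al$ and $b_\al$ are $C^1$ in $\al$. The operator $N_\al\phi=\phi-(b_\al,\nabla\GC\phi)$ on $C(M)$ is invertible too, and $(N_\al\phi,\Pi(\al))=\bar\phi$. So $\Pi$ is $C^1$.
\end{proof}

Put $R=Q\Pi$, and let $L$ be the Lipschitz constant of $R$ on $Q\PC$. The fixed points of $R$ will be called {\it stationary equilibria}. As $\ga$ increases from $0$ to $\infty$, $\hat k(\ga)$ decreases from $1$ to $0$. So \eqref{fp} has a unique solution $n\in C([0,\infty),\PC)$, by contraction in the norm $\sup_\tau e^{-\ga\tau}\|n(\tau)\|$ with $\ga$ large.

\begin{theorem}
\label{thex}
Under conditions (A), system \eqref{sys} has a solution for all $0\le a<T$ and all $Y$. Every solution satisfies
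\begin{equation}
\label{age}
\|m(t)-m(s)\|\le Cd(s,t).
\end{equation}
\end{theorem}

\begin{proof}
Let $m\in C((a,T],\PC)$ and $\al=Qm$. The backward equation has a unique mild solution, by iteration with the kernel $(r-t)^{\be/2-1}$ as in \cite[Theorem 4.2]{KT}. Let $\Psi(m)$ be the curve given by \eqref{law}. It satisfies \eqref{age} because of \eqref{move}.

For two inputs with $\de=\al^1-\al^2$, estimates \eqref{bwd} and \eqref{fwd} give
\begin{equation}
\label{lipb}
\|b^1(s)-b^2(s)\|\le C\|\de(s)\|+C\int_s^TK(r-s)\|\de(r)\|\,dr+\frac{C\|\de(T)\|}{(1+T-s)^{\be}},
\end{equation}
\begin{equation}
\label{lipmu}
\|\mu^1_\te-\mu^2_\te\|\le C\int_{\si_a}^\te h(\te-\zeta)\|b^1(S_\zeta)-b^2(S_\zeta)\|\,d\zeta .
\end{equation}
By \eqref{cl2}, dominated convergence and \eqref{age}, $\Psi$ is continuous for locally uniform convergence on $(a,T]$.

By \eqref{comp}, $\Psi(m)(t)$ lies within $C\sqrt\ep+2\P(0<\si_t-\si_a<\ep)$ of the closed convex hull of $Y([0,1])\cup\PC e^{\ep\De}$, which is compact. So for each $t$ the values $\Psi(m)(t)$ form a relatively compact set. The Arzel\`a-Ascoli and Schauder-Tychonoff theorems now give a fixed point.
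\end{proof}

Estimate \eqref{age} expresses ageing: whatever the players do, the distribution at time $t$ needs a time of order $t$ to change. For $a>0$ it also extends $m$ continuously to $t=a$.

\section{Reduction to fictitious play}
\label{secfp}

For a solution of \eqref{sys} define the remainder $\rho$ by
\begin{equation}
\label{rem}
m(t)=\E[Y(\xi);\ell_t\le a]+\E[\Pi(\al(\ell_t));\ell_t>a]+\rho(t).
\end{equation}
For $a>0$ and $t=ae^\tau$, this is equation \eqref{fp} with the additional term $\rho$.

\begin{theorem}
\label{thfp}
Under conditions (A), every solution of \eqref{sys} satisfies
\begin{gather}
\label{myop}
\|\nabla f(s)-\nabla v_{\al(l)}\|+\|b(s)-b_{\al(l)}\|\le C\eta(s,l),\\
\label{rho}
\|\rho(t)\|\le Ct^{-\ka}
\end{gather}
for $a<s<T$ and $l,t\in(a,T]$.
\end{theorem}

\begin{proof}
Fix $l$ and put $v=v_{\al(l)}$. The function $f-v$ solves the linear problem of Lemma \ref{lemback}. Its drift is an average of values of $H_p$, and its terminal value is bounded in $C^1(M)$. Up to a constant, its source is
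\[
\phi(r)=H(x,\nabla v,\al(r))-H(x,\nabla v,\al(l)).
\]
By \eqref{age}, $\osc\phi(r)\le Cd(r,l)$. So \eqref{myop} follows from \eqref{bwd} and \eqref{cl1}.

Now fix a path of $S$ with $\ell_t>a$, and put $\pi=\Pi(\al(\ell_t))$. The difference $\mu_\te-\pi$ satisfies \eqref{fwd} with $j_\te=(b(S_\te)-b_{\al(\ell_t)})\pi$. Therefore, for $\si_a\le\te\le\si_t$,
\begin{equation}
\label{quench}
\|\mu_\te-\pi\|\le Ce^{-\la(\te-\si_a)}+C\int_{\si_a}^\te h(\te-\zeta)\eta(S_\zeta,\ell_t)\,d\zeta .
\end{equation}
Since $\rho(t)=\E[\mu_{\si_t}-\pi;\ell_t>a]$, estimate \eqref{rho} follows from \eqref{cl3}.
\end{proof}

\section{The anticipating part of the equation}
\label{secant}

All dependence on the future in \eqref{rem} is contained in $\rho$. The smallness of $\rho$ does not exclude several nearby solutions. For uniqueness we need $\rho$ to have a small Lipschitz constant, and we need to know the weight it gives to the distant future.

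Let $(f^i,m^i)$, $i=1,2$, be two solutions with the same $a,T,Y$. Put $\de=\al^1-\al^2$ and, for $t\ge a$,
\[
D(t)=\sup\{\|\de(s)\|: a\le s\le\min(t,T)\},\qquad I(t)=\int_t^\infty D(r)r^{-1-\be}\,dr.
\]

\begin{theorem}
\label{thant}
Let conditions (A) and (B) hold and $a\ge1$. Then
\begin{equation}
\label{ant}
\|\rho^1(t)-\rho^2(t)\|\le Ct^{-\ka}D(4t)+CI(t),\qquad a<t\le T.
\end{equation}
\end{theorem}

\begin{proof}
Fix $t$ and put $V=D(4t)+I(t)$. Note that $T^{-\be}D(T)\le\be I(t)$.

{\it Step 1: the difference varies slowly.} Let $s\le\min(2t,T)$ in \eqref{lipb}. Times up to $4t$ contribute at most $CD(4t)$. For $r>4t$ we have $r-s\ge r/2$, so later times contribute at most $CI(t)$. The same alternative applies to the terminal term. Hence $\|b^1(s)-b^2(s)\|\le CV$. By \eqref{lipmu}, $\|\mu^1_\te-\mu^2_\te\|\le CV$ for $\te\le\si_{\min(2t,T)}$. Now \eqref{law} and \eqref{move} give
\begin{equation}
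\label{slow}
\|\de(s)-\de(s')\|\le CVd(s,s'),\qquad s,s'\le\min(2t,T).
\end{equation}

{\it Step 2: the backward equation.} Fix $l\in(a,t]$. Write $v^i=v_{\al^i(l)}$, $\bar b^i=b_{\al^i(l)}$, $\pi^i=\Pi(\al^i(l))$, and
\[
\om^i=(\nabla f^i(r),\al^i(r)),\qquad \bar\om^i=(\nabla v^i,\al^i(l)).
\]
By \eqref{age} and \eqref{myop}, $|\om^i-\bar\om^i|\le C\eta(r,l)$. By Lemma \ref{lemerg}, $|\bar\om^1-\bar\om^2|\le CV$. Let $\Xi$ be $H$ or $H_p$, and let $N_\Xi$ be the average of the derivative of $\Xi$ over the segment from $\om^2$ to $\om^1$. By (B) it differs by $O(\eta(r,l))$ from the average over the segment from $\bar\om^2$ to $\bar\om^1$. Thus
\begin{multline}
\label{four}
\Xi(\om^1)-\Xi(\om^2)-\Xi(\bar\om^1)+\Xi(\bar\om^2)\\
=N_\Xi(\om^1-\om^2-\bar\om^1+\bar\om^2)+O(V\eta(r,l)).
\end{multline}

Take $\Xi=H$. Then $w=f^1-f^2-v^1+v^2$ solves the linear problem of Lemma \ref{lemback}, with the $p$-component of $N_H$ as its drift. By \eqref{slow}, its source satisfies
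\[
\osc\phi(r)\le CV\eta(r,l)+C\|\de(r)-\de(l)\|\le CV\eta(r,l)+CD(r)\mathbf 1_{r>2t}.
\]
Its terminal gradient is at most $CD(T)$. For $s<t$, the terminal term in \eqref{bwd} is then at most $CV\eta(s,l)$ if $T\le2t$, and at most $CI(t)$ otherwise. So \eqref{bwd} and \eqref{cl1} give $\|\nabla w(s)\|\le CV\eta(s,l)+CI(t)$. Using \eqref{four} with $\Xi=H_p$, and \eqref{slow} again, we get
\begin{equation}
\label{ddb}
\|b^1(s)-b^2(s)-\bar b^1+\bar b^2\|\le CV\eta(s,l)+CI(t),\qquad a<s<t.
\end{equation}

{\it Step 3: the forward equation.} Fix a path of $S$ with $\ell_t>a$ and take $l=\ell_t$. The measure $y=\mu^1-\mu^2-\pi^1+\pi^2$ solves $\dot y=\De y-\dv(b^1y)-\dv j$, where
\[
j=(b^1-\bar b^1)(\pi^1-\pi^2)+(b^1-b^2-\bar b^1+\bar b^2)\mu^2+(\bar b^1-\bar b^2)(\mu^2-\pi^2)
\]
and the $b^i$ are evaluated at $S_\te$. We have $\|y_{\si_a}\|=\|\pi^1-\pi^2\|\le CV$. By \eqref{myop} and \eqref{ddb},
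\[
\|j_\te\|\le CV\big(\eta(S_\te,\ell_t)+\|\mu^2_\te-\pi^2\|\big)+CI(t).
\]
Insert this and \eqref{quench} into \eqref{fwd}. With $h_1(\te)=\te^{-1/2}e^{-\la\te/2}$, we have $h+h*h\le Ch_1$ and $(h*e^{-\la\,\cdot})(\te)\le Ce^{-\la\te/2}$. Hence
\[
\|y_{\si_t}\|\le CV\Big(e^{-\la(\si_t-\si_a)/2}+\int_{\si_a}^{\si_t}h_1(\si_t-\te)\eta(S_\te,\ell_t)\,d\te\Big)+CI(t).
\]
Since $\rho^1(t)-\rho^2(t)=\E[y_{\si_t};\ell_t>a]$, estimate \eqref{cl3} with $\la/2$ in place of $\la$ bounds its norm by $CVt^{-\ka}+CI(t)$. As $t\ge1$, this is \eqref{ant}.
\end{proof}

\section{Uniqueness for old populations}
\label{secuniq}

The first theorem holds for all initial states. Put
\[
L_\be=\frac1{\hat k(\be)}=\frac{\Ga(\be)\Ga(1+\be)}{\Ga(2\be)}>1 .
\]
For $L\ge L_\be$, let $\ga_L\ge\be$ solve $L\hat k(\ga_L)=1$, and define $q_L$ as in \eqref{qL}.

\begin{theorem}
\label{thpoly}
Let conditions (A) and (B) hold.

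(i) If $L<L_\be$, there is $a_0$ such that \eqref{sys} has exactly one solution for all $a\ge a_0$, all $T>a$ and all $Y$.

(ii) If $L\ge L_\be$ and $1<q<q_L$, there is $a_0=a_0(q)$ such that \eqref{sys} has exactly one solution for all $a\ge a_0$, all $T\in(a,a^q]$ and all $Y$.
\end{theorem}

\begin{proof}
Choose $\ga>0$ with $L\hat k(\ga)<1$. In case (i) we can take $\ga<\be$. In case (ii) we can take $\ga>\ga_L$ with $q(\ga-\be)<\ga$. Constants may now depend on $\ga$.

For two solutions let $N=\sup_t(a/t)^\ga\|\de(t)\|$, which is finite. Then $D(r)\le N(\min(r,T)/a)^\ga$. Therefore $I(t)\le CNa^{-\be}(t/a)^\ga$ in case (i), and
\[
I(t)\le CNa^{-\ga}T^{\ga-\be}\le CNa^{q(\ga-\be)-\ga}
\]
in case (ii). By \eqref{rem} and \eqref{ant},
\[
\|\de(t)\|\le L\,\E[\|\de(\ell_t)\|;\ell_t>a]+\|\rho^1(t)-\rho^2(t)\|
\le N\Big(\frac ta\Big)^\ga\big(L\hat k(\ga)+o(1)\big),
\]
where $o(1)\to0$ as $a\to\infty$, uniformly in $t$, $Y$ and the admissible $T$. So $N=0$ for large $a$. Since $\al$ determines $f$ and $m$, the solutions coincide.
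\end{proof}

To remove the bound on $T$ we use the operator versions of the Wiener and Paley-Wiener lemmas \cite{Grip,Pr}. Let $\mathcal K$ be a Bochner integrable function from $\R$ to the bounded operators on a complex Banach space, and let $\hat{\mathcal K}$ be its Laplace transform.

(W1) If $1-\hat{\mathcal K}(z)$ is invertible for $\mathrm{Re}\,z=0$, then the map $y\mapsto y-\mathcal K*y$ has an inverse $g\mapsto g+\mathcal R*g$ with $\mathcal R$ integrable.

(W2) If in addition $\mathcal K$ vanishes on $(-\infty,0)$ and $1-\hat{\mathcal K}(z)$ is invertible for $\mathrm{Re}\,z\ge0$, then $\mathcal R$ vanishes on $(-\infty,0)$.

Call a stationary equilibrium $\al_*$ {\it linearly stable} if the spectrum of $R'(\al_*)$ lies in $\{\mathrm{Re}\,z<1\}$. This is linear stability for the best response equation $\dot\al=R(\al)-\al$.

\begin{theorem}
\label{thall}
Let conditions (A) and (B) hold. Suppose that, for the solution $n$ of \eqref{fp} with initial state $Y$, the curve $Qn(\tau)$ converges to a linearly stable stationary equilibrium. Then there are $a_0$ and $C_Y$, depending on $Y$, such that for $a\ge a_0$ system \eqref{sys} has exactly one solution for every $T>a$, and
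\begin{equation}
\label{shadow}
\sup_{a\le t\le T}\|m(t)-n(\log(t/a))\|\le C_Ya^{-\ka}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\al_*$ be the limit, $A=R'(\al_*)$ and $\bar x=Qn$. By the binomial series, $k$ is a mixture of exponential densities with rates $\be+j$, $j\ge0$. For $\mathrm{Re}\,z\ge0$ each number $(\be+j)/(\be+j+z)$ lies in the disc $|w-1/2|\le1/2$, and hence so does $\hat k(z)$. Thus $\hat k(z)=0$ or $\mathrm{Re}(1/\hat k(z))\ge1$, and $1-\hat k(z)A$ is invertible. By (W2) there is $C_1$ such that $y=k*Ay+g$ on an interval $[0,\tau_1]$ implies $\sup\|y\|\le C_1\sup\|g\|$.

Choose $\ep_0>0$ such that $R-A$ has Lipschitz constant at most $1/(2C_1)$ within distance $2\ep_0$ of $\al_*$. Choose $\tau_0$ such that $\|\bar x-\al_*\|\le\ep_0$ on $[\tau_0,\infty)$. Let $x^1,x^2:[0,\tau_1]\to Q\PC$ be continuous solutions of
\begin{equation}
\label{forced}
x^i(\tau)=g^i(\tau)+\int_0^\tau k(\tau-s)R(x^i(s))\,ds
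\end{equation}
that stay within $\ep_0$ of $\bar x$. We claim that
\begin{equation}
\label{stab}
\sup\|x^1-x^2\|\le C_2\sup\|g^1-g^2\|,
\end{equation}
with $C_2\ge1$ independent of $\tau_1$.

Put $y=x^1-x^2$ and $N=\sup\|g^1-g^2\|$. The weighted norm with $L\hat k(\ga)\le1/2$ gives $\|y(\tau)\|\le2e^{\ga\tau_0}N$ for $\tau\le\tau_0$. For $\tau\ge\tau_0$ we have $\|R(x^1)-R(x^2)-Ay\|\le\|y\|/(2C_1)$. Therefore
\[
\sup\|y\|\le C_1N\big(1+2e^{\ga\tau_0}(L+\|A\|)\big)+\tfrac12\sup\|y\|,
\]
which proves \eqref{stab}.

The curve $\bar x$ solves \eqref{forced} with the forcing $g_Y(\tau)=Q\int_\tau^\infty k(s)Y(e^{-s})\,ds$. By \eqref{stab} and continuity, a solution whose forcing satisfies $\sup\|g-g_Y\|<\ep_0/C_2$ never reaches distance $\ep_0$ from $\bar x$.

For any solution of \eqref{sys}, the curve $\al(ae^\tau)$ solves \eqref{forced} with the forcing $g_Y(\tau)+Q\rho(ae^\tau)$. By \eqref{rho}, for large $a$ it stays within $CC_2a^{-\ka}<\ep_0$ of $\bar x$. Since $\Pi$ is Lipschitz, \eqref{shadow} follows from \eqref{rem}. For two solutions, \eqref{stab} and \eqref{ant} give
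\[
D(T)\le CC_2(a^{-\ka}+a^{-\be})D(T).
\]
So $D(T)=0$ if $a$ exceeds a bound that does not depend on $T$.
\end{proof}

\section{Potential games}
\label{secpot}

The game is called {\it potential} if $H(x,p,\al)=H_0(x,p)+F_\al(x)$, with $H_0$ continuous, and there is $\Phi\in C^2(U)$ such that
\[
(F_\al,y)=\Phi'(\al)Qy\qquad\text{for all }y\in B.
\]
No convexity or concavity of $\Phi$ is assumed. A typical example has $Q$ equal to the identity and $F_m(x)=\int w(x,x')\,m(dx')$, with any continuous symmetric $w$.

For $V\in C(M)$, let $e(V)$ be the constant and $\tilde\Pi(V)$ the invariant law that Lemma \ref{lemerg} assigns to the Hamiltonian $H_0+V$. Thus $\Pi(\al)=\tilde\Pi(F_\al)$. Let $v,u$ and $v',u'$ be the solutions and drifts for $V$ and $V'$, and let $\pi'=\tilde\Pi(V')$. Integrating both equations against $\pi'$ gives
\[
e(V)-e(V')-(V-V',\pi')=\big(H_0(\nabla v)-H_0(\nabla v')-(u',\nabla v-\nabla v'),\,\pi'\big).
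\]
Since $H_0$ is convex with a $\Lambda$-Lipschitz gradient, the integrand is at least $|u-u'|^2/(2\Lambda)$. By \eqref{pilip},
\begin{equation}
\label{convex}
e(V)-e(V')-(V-V',\tilde\Pi(V'))\ge c\|\tilde\Pi(V)-\tilde\Pi(V')\|^2 .
\end{equation}
In particular $e$ is convex, with derivative $\tilde\Pi$. In terms of the bounded Lipschitz function $W(\al)=e(F_\al)-(F_\al,\Pi(\al))$, inequality \eqref{convex} reads
\begin{equation}
\label{gap}
W(\al)-W(\al')+(F_\al,\Pi(\al)-\Pi(\al'))\ge c\|\Pi(\al)-\Pi(\al')\|^2 .
\end{equation}

The potential is a classical Lyapunov function for fictitious play \cite{MS,CH}. We use a version with memory, in the manner of the energy methods for Volterra equations \cite{GLS}. In the next lemma $k*y(\tau)=\int_0^\infty k(s)y(\tau-s)\,ds$.

\begin{lemma}
\label{lemlyap}
Let the game be potential, and let $n:[0,\tau_1]\to\PC$ be continuous with
\begin{equation}
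\label{approx}
\Big\|n(\tau)-\int_0^\tau k(s)\Pi(Qn(\tau-s))\,ds\Big\|\le C_0e^{-\ka\tau}.
\end{equation}
Put $x(\tau)=Qn(\max(\tau,0))$ and $\LC=k*W(x)+\Phi(x)$. Then, for $0\le\tau_0\le\tau_1-1$,
\begin{equation}
\label{lyap}
\LC(\tau_0+1)-\LC(\tau_0)\ge c\int_{\tau_0}^{\tau_0+1}\|n-\Pi(Qn)\|^2\,d\tau-Ce^{-\ka\tau_0},
\end{equation}
where the constants depend only on the game and on $C_0$.
\end{lemma}

\begin{proof}
We compare $n$ with an exact solution for a smooth kernel. Let $k_\ep(s)=k(s+\ep)/\int_\ep^\infty k$, with $\ep$ so small that $k_\ep\le2k$ and $\|k-k_\ep\|_{L_1}\le e^{-\ka\tau_0}$. Note that $-k_\ep'\ge\be k_\ep$.

On $[\tau_0,\tau_0+1]$ solve $\tilde n=k_\ep*\Pi(\tilde x)$, where $\tilde x=x$ before $\tau_0$ and $\tilde x=Q\tilde n$ from $\tau_0$ on. This is a contraction in a weighted norm that does not depend on $\ep$. By \eqref{approx} and $\int_\tau^\infty k\le Ce^{-\be\tau}$, the curve $n$ solves the same equation with an error $O(e^{-\ka\tau_0})$. Hence $\|\tilde n-n\|\le Ce^{-\ka\tau_0}$ on this interval. The same bound holds for $\tilde\LC-\LC$, where $\tilde\LC=k_\ep*W(\tilde x)+\Phi(\tilde x)$.

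For bounded $y$, at its points of continuity,
\[
(k_\ep*y)'(\tau)=\int_0^\infty(-k_\ep'(s))(y(\tau)-y(\tau-s))\,ds .
\]
Apply this to $W(\tilde x)$ and $\Pi(\tilde x)$, and use $\Phi(\tilde x)'=(F_{\tilde x},\tilde n')$. By \eqref{gap} and Jensen's inequality,
\[
\tilde\LC'(\tau)\ge c\be\int_0^\infty k_\ep(s)\|\Pi(\tilde x(\tau))-\Pi(\tilde x(\tau-s))\|^2ds
\ge c\be\|\Pi(Q\tilde n(\tau))-\tilde n(\tau)\|^2 .
\]
Integrating over $[\tau_0,\tau_0+1]$ gives \eqref{lyap}.
\end{proof}

\begin{theorem}
\label{thpot}
Let conditions (A) hold and the game be potential.

(i) Let $a_1=\max(a,1)<T$. Every solution of \eqref{sys} satisfies
\[
\int_{a_1}^T\|m(t)-\Pi(Qm(t))\|^2\,\frac{dt}t\le C .
\]

(ii) For every solution $n$ of \eqref{fp}, the curve $Qn$ has relatively compact range, and its limit points form a connected set of stationary equilibria.
\end{theorem}

\begin{proof}
By \eqref{rho}, the curve $m(a_1e^\tau)$ satisfies \eqref{approx} with a constant independent of $a,T,Y$. The function $\LC$ is bounded, so summing \eqref{lyap} over integer $\tau_0$ proves (i).

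Solutions of \eqref{fp} also satisfy \eqref{approx}, so $\int_0^\infty\|n-\Pi(Qn)\|^2d\tau<\infty$. Since $k$ is decreasing, they have the common modulus of continuity
\begin{equation}
\label{modul}
\|n(\tau+s)-n(\tau)\|\le3\int_0^sk\le Cs^{1-\be}.
\end{equation}
Hence $n-\Pi(Qn)\to0$, and (ii) follows from the relative compactness of $\Pi(U)$.
\end{proof}

A stationary equilibrium $\al_*$ is {\it nondegenerate} if $1$ is not in the spectrum of $R'(\al_*)$.

\begin{theorem}
\label{thgen}
Let conditions (A) and (B) hold, let the game be potential, and let all its stationary equilibria be nondegenerate. Then there is an open dense set of initial states $Y\in C([0,1],\PC)$ with the following property. There is $a_0=a_0(Y)$ such that system \eqref{sys} has exactly one solution for every $a\ge a_0$ and every $T>a$. This solution satisfies \eqref{shadow}.
\end{theorem}

\begin{proof}
The stationary equilibria are isolated and form a compact set, so there are finitely many. By Theorem \ref{thpot}, for each $Y$ the curve $x=Qn$ converges to one of them, denoted $\al(Y)$. By Theorem \ref{thall} it suffices to show that the set of $Y$ for which $\al(Y)$ is linearly stable is open and dense. Openness follows from \eqref{stab} and the paragraph after it, since $\sup\|g_Y-g_{Y'}\|\le\sup\|Y-Y'\|$. We prove density.

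{\it Step 1: the spectrum is real.} Let $\al_*$ be a stationary equilibrium and $A=R'(\al_*)$. The operator $A$ is compact, being the derivative of a compact map. We have $A=Q\mathcal CF'$, where $F'$ is the derivative of $F_\al$ at $\al_*$ and $\mathcal C=\tilde\Pi'(F_{\al_*})=e''(F_{\al_*})$ is symmetric and nonnegative. Let $Az=\mu z$ in the complexified space, with $\mu\neq0$ and $z\ne0$, and put $V=F'z$. Then $\mathcal CV\ne0$, and so
\[
0<(\bar V,\mathcal CV)=\Phi''(\al_*)(\bar z,Q\mathcal CV)=\mu\,\Phi''(\al_*)(\bar z,z).
\]
The last factor is real, so $\mu$ is real. Hence an equilibrium that is not linearly stable has an eigenvalue $\mu>1$.

{\it Step 2: escape from an unstable equilibrium.} Let $\al_*$ have an eigenvalue $\mu>1$, and let $\psi\ne0$ be a real functional with $\psi A=\mu\psi$. The range of $\Pi'(\al_*)$ consists of measures of mass zero. So there are $\nu_\pm\in\PC$ such that $z_0=Q(\nu_+-\nu_-)$ satisfies $\psi z_0\ne0$. Let $\ga>0$ solve $\mu\hat k(\ga)=1$.

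As $k$ is a mixture of exponential densities, $\hat k(z)$ is real in $\mathrm{Re}\,z\ge0$ only for real $z$, and there $0<\hat k\le1$. The operator $A$ has finitely many eigenvalues greater than $1$. We can therefore choose $\ga_1\in(0,\ga)$ such that $1-\hat k(z)A$ is invertible for $\mathrm{Re}\,z=\ga_1$. Write $|y|=\int e^{-\ga_1\tau}\|y(\tau)\|\,d\tau$. By (W1), $|y|\le C_1|y-k*Ay|$ whenever $|y|<\infty$.

Choose $\ep_1>0$ with
\[
2C_1\ep_1\le1,\qquad 2C_1\ep_1\|\psi\|\,\|z_0\|<e^{-\ga}|\psi z_0|.
\]
Choose $r_0>0$ such that the closed ball of radius $2r_0$ about $\al_*$ lies in $U$ and contains no other equilibrium, and $R-A$ is $\ep_1$-Lipschitz on it.

Suppose that $\al(Y)=\al_*$, and take $\tau_1$ so large that $\|x-\al_*\|<r_0$ on $[\tau_1,\infty)$. Let $\chi\ge0$ be a smooth nonzero function with compact support in $(0,1)$. For $\ep>0$ put
\begin{equation}
\label{pert}
\tilde Y(e^{-s})=Y(e^{-s})-\ep\,\frac{\chi'(s-\tau_1)}{k(s)}\,(\nu_+-\nu_-).
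\end{equation}
Assume that $\tilde Y$ takes values in $\PC$, and let $\tilde x$ be the corresponding curve. The forcing in \eqref{forced} changes by $\ep\chi(\tau-\tau_1)z_0$, so $\tilde x=x$ on $[0,\tau_1]$. We claim that $\tilde x$ reaches distance $2r_0$ from $\al_*$ after time $\tau_1$.

If not, $y(\tau)=(\tilde x-x)(\tau_1+\tau)$, extended by zero to $\tau<0$, is bounded and satisfies
\[
y=g+k*(Ay+N),\qquad g=\ep\chi z_0,\qquad \|N\|\le\ep_1\|y\|.
\]
Hence $|y|\le2C_1|g|$. Apply $\psi$ and take the Laplace transform at $\ga$. The terms containing $\psi\hat y(\ga)$ cancel, which leaves $\psi\hat g(\ga)=-\hat k(\ga)\psi\hat N(\ga)$. Consequently
\[
\ep e^{-\ga}|\psi z_0|\int\chi\le\ep_1\|\psi\|\,|y|\le2C_1\ep_1\|\psi\|\,\|z_0\|\,\ep\int\chi ,
\]
contrary to the choice of $\ep_1$.

{\it Step 3: the escape increases the potential.} Put $\mathcal V=W+\Phi$, so that $\LC(\tau)\to\mathcal V(\al(Y))$. Since $R$ is compact and has no fixed point on the sphere of radius $2r_0$ about $\al_*$, the norm $\|\al-R(\al)\|$ is bounded away from zero there. By Step 2 and \eqref{modul},
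\[
\int_{\tau_1}^\infty\|\tilde x-R(\tilde x)\|^2d\tau\ge c_1>0,
\]
with $c_1$ independent of $\tau_1$ and $\ep$. The curves $x$ and $\tilde x$ have the same value of $\LC(\tau_1)$. Summing \eqref{lyap} over $\tau_0=\tau_1+j$, $j\ge0$, gives
\[
\mathcal V(\al(\tilde Y))\ge\LC(\tau_1)+cc_1-Ce^{-\ka\tau_1}.
\]
For large $\tau_1$ the right side exceeds $\mathcal V(\al_*)$.

{\it Step 4: density.} We may assume that unstable equilibria exist. Let $\bar\nu$ be the average of the finitely many measures $\nu_\pm$ chosen for them. Let $\mathcal Y$ be the set of those $Y$ for which $Y(\xi)\ge c_Y\bar\nu$ for all $\xi$, with some $c_Y>0$. This set is dense, as one sees by mixing any initial state with $\bar\nu$.

Given a nonempty open set $O$, choose $Y\in O\cap\mathcal Y$ that maximizes $\mathcal V(\al(Y))$ among its finitely many values. Suppose that $\al(Y)$ is not linearly stable. Take first $\tau_1$ large and then $\ep$ small in \eqref{pert}. This gives $\tilde Y\in O\cap\mathcal Y$ with a larger value, a contradiction.
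\end{proof}

\begin{remark}
Nondegeneracy is itself generic. Add $V\in C(M)$ to $H_0$. The stationary equilibria then correspond to the solutions $u\in C(M)$ of $u-F_{Q\tilde\Pi(u)}=V$. The left side is a $C^1$ Fredholm map of index zero, so its regular values form a residual set by the Sard-Smale theorem \cite{Sm}. For such $V$ all equilibria are nondegenerate, since $F'Q\mathcal C$ and $Q\mathcal CF'$ have the same nonzero spectrum.
\end{remark}

\begin{remark}
The perturbation \eqref{pert} depends on the wake-up time. We do not claim density within the subclass of constant $Y$.
\end{remark}

\section{A game on the circle and the optimality of the exponent}
\label{secsharp}

Let $M=\R/2\pi\mathbf Z$, $Qm=(\cos,m)$, $Z=0$ and
\begin{equation}
\label{ex}
H(x,p,\al)=\sqrt{1+p^2}-1+\chi(\al)\cos x,\qquad \chi(\al)=2L\ep\tanh(\al/\ep).
\end{equation}
This is a potential game, and conditions (A) and (B) hold for all $\al\in\R$.

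\begin{theorem}
\label{thsharp}
Let $L>L_\be$, and fix $\ep>0$ sufficiently small. For the game \eqref{ex} the Lipschitz constant of $R$ equals $L$, and all stationary equilibria are nondegenerate. Let $Y$ be identically the uniform law, and let $q>q_L$. Then, for all sufficiently large $a$ and all $T\ge a^q$, system \eqref{sys} has at least three solutions.
\end{theorem}

Thus neither $L_\be$ nor $q_L$ can be increased in Theorem \ref{thpoly}, and the exceptional set in Theorem \ref{thgen} can be nonempty.

We use Krasnosel'skii's theorem in the following form (see \cite[Sections 12--13]{Am}). Let $\Psi$ be a completely continuous map of the cone of nonnegative functions in $C[a,T]$ into a bounded subset of this cone. Suppose that $\Psi(0)=0$ and that $\Psi$ is differentiable at $0$. If $\Psi'(0)$ has a nonnegative eigenfunction with eigenvalue greater than $1$, and none with eigenvalue $1$, then $\Psi$ has a nonzero fixed point.

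\begin{proof}
{\it Step 1: the map $R$.} Let $g(u)=Q\tilde\Pi(u\cos)$. This function is smooth, by the proof of Lemma \ref{lemerg}, and odd, by the symmetry $x\mapsto x+\pi$. To first order in $u$, the solution of the frozen problem is $u\cos x$ and the invariant density is $(1+u\cos x)/2\pi$. Hence $g'(u)=1/2+O(u^2)$ and $g''(u)=O(u)$. With $s=\tanh(\al/\ep)$,
\[
R'(\al)=2L(1-s^2)g'(2L\ep s).
\]
For small $\ep$ this is positive and strictly decreasing in $|\al|$, and $R'(0)=L$. So the Lipschitz constant is $L$. The fixed points are $0$ and two points $\pm\al_*$ at which $R'<1$.

{\it Step 2: positivity.} For $\al\in C[a,T]$ solve the backward equation, and put $\Psi(\al)=Qm$ with $m$ given by \eqref{law}. By the proof of Theorem \ref{thex}, $\Psi$ is completely continuous. It is odd, and $|\Psi|\le1$. We show that it preserves the cone.

Let $\al\ge0$ and fix $x_0$. Since $H_0(p)=\sqrt{1+p^2}-1$ is even, the function $w(t,x)=f(t,x_0-x)-f(t,x_0+x)$ solves the linear problem of Lemma \ref{lemback} with a drift that is odd in $x$. Its terminal value is zero and its source is $2\chi(\al(t))\sin x_0\sin x$. For an odd drift the functions $P_{s,\te}\sin$ are odd, so they vanish at $0$ and $\pi$. Stopping the diffusion at these points shows that they are nonnegative on $[0,\pi]$. By \eqref{rep}, $w(t,x)\sin x_0\ge0$ for $x\in[0,\pi]$. Differentiating at $x=0$ gives $f_x(t,x_0)\sin x_0\le0$, and so $b(t,x)\sin x\le0$. Since
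\begin{equation}
\label{cosine}
(\cos,\mu_\te)=-\int_{\si_a}^\te e^{-(\te-\zeta)}\big(b(S_\zeta)\sin,\mu_\zeta\big)\,d\zeta ,
\end{equation}
we obtain $\Psi(\al)\ge0$.

{\it Step 3: the derivative at zero.} Put $\mathcal E(z)=\E e^{-\si_z}=E_\be(-z^\be)$. Then
\[
-\mathcal E'(z)=\int_0^\infty e^{-\te}G_\be(\te,z)\,d\te>0,\qquad
\mathcal E(z)\sim\frac{z^{-\be}}{\Ga(1-\be)}\quad(z\to\infty).
\]
By \eqref{bwd}, $f_x=O(\|\al\|)$. So \eqref{mild} gives
\[
b(s,x)=-2L\sin x\int_s^T|\mathcal E'(r-s)|\,\al(r)\,dr+O(\|\al\|^2).
\]
By \eqref{fwd}, $\mu_\te$ is within $O(\|\al\|)$ of the uniform law. Taking expectations in \eqref{cosine} at $\te=\si_t$, we find $\Psi(\al)=\AC\al+O(\|\al\|^2)$, where
\begin{equation}
\label{lin}
\AC y(t)=L\int_a^t\frac{s^{\be-1}}{\Ga(\be)}\,\mathcal E(t-s)\int_s^T|\mathcal E'(r-s)|\,y(r)\,dr\,ds .
\end{equation}
This operator is positive and compact. For a continuous nonzero $y\ge0$, the inner integral is continuous in $s$ and positive at $s=a$. So $\AC y$ lies between two positive multiples of $t-a$. Any two nonnegative eigenfunctions are therefore comparable, and they have the same eigenvalue. By the Krein-Rutman theorem, it remains to show that the spectral radius of $\AC$ exceeds $1$.

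{\it Step 4: the spectral radius.} Since $q>q_L$, there is $\ga\in(\be,\ga_L)$ with $q(\ga-\be)>\ga$. Since $L\hat k(\ga)>1$, there is $N\ge4$ with
\[
L_1=L\,\E\big[\ell_1^\ga;\ 2/N\le\ell_1\le1-1/N\big]>1 .
\]
Let $T_1=a^q\le T$. Put $y(t)=(t/a)^\ga$ on $[2a,T_1]$ and $y=0$ elsewhere.

Suppose that $Na\le t\le T_1$. For $2t/N\le s\le(1-1/N)t$ we have $s\ge2a$ and $t-s\ge a$. So the inner integral in \eqref{lin} is at least $(s/a)^\ga(1-\mathcal E(a))$. Also, $s^{\be-1}\mathcal E(t-s)/\Ga(\be)$ is the density of $\ell_t$ multiplied by $1+o(1)$. Hence $\AC y(t)\ge(L_1-o(1))y(t)$ as $a\to\infty$, uniformly in $t$ and $T$.

Suppose that $2a\le t\le Na$. For $a\le s\le2a$ and large $a$, the inner integral is at least
\[
\Big(\frac{T_1}{2a}\Big)^\ga\big(\mathcal E(T_1/2-s)-\mathcal E(T_1-s)\big)\ge c\,a^{q(\ga-\be)-\ga},
\]
which tends to infinity. Also $\int_a^{2a}s^{\be-1}\mathcal E(t-s)\,ds\ge cN^{-\be}$. So $\AC y(t)\ge2N^\ga\ge2y(t)$ for large $a$.

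Thus $\AC y\ge(1+c)y$ on $[a,T]$. The continuous nonzero function $\AC y$ satisfies the same inequality, so the spectral radius exceeds $1$. Krasnosel'skii's theorem gives a fixed point $\al\ge0$, $\al\ne0$, of $\Psi$. The curves $0$, $\al$ and $-\al$ yield three solutions of \eqref{sys}.
\end{proof}

\end{document}
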